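\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=27mm,top=24mm,bottom=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Core}{\mathcal C}
\newcommand{\W}{\mathcal W}
\title{The Nucleolus of $S$-$T$ Transversal Games\\[2pt]
Is NP-Hard at Uniform Capacity Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Liu, Xiao and Fang compute the nucleolus of an $S$-$T$ transversal game with nonempty core in polynomial time. We give every edge of such a game the same integer capacity $q$. Up to scaling, the core does not change. We prove that computing the nucleolus is nevertheless NP-hard for every fixed $q\ge2$. The formula for unit capacities approximates the value of the second linear program in Maschler's scheme within a factor $q$, and achieving any smaller constant factor is NP-hard. For fractional packings on $n$ vertices, approximating a nucleolus payoff within $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$, even for spanning trees. At capacity two, the special cases of spanning trees and bipartite edge covers remain solvable in randomized polynomial time.
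\end{abstract}

\section{Introduction}

Suppose that the vertices of a graph are divided into two classes $S$ and $T$. An edge set is an $S$-$T$ connector if it contains a path from each vertex to the opposite class~\cite{KS}. In the $S$-$T$ transversal game of Liu, Xiao and Fang~\cite{LXF}, the edges are the players, and a coalition earns the size of a largest family of disjoint connectors among its edges. Spanning trees and bipartite edge covers are the two classical special cases. We study the game with \emph{uniform capacity} $q$, in which each edge may belong to $q$ connectors. We also study its limit, the \emph{fractional game}, in which a coalition earns its fractional packing value.

In the interpretation of~\cite{LXF}, a connector is a contract between suppliers and customers, and a link carries one contract. Capacity two lets every link carry two contracts. In a flow game this would only double all values. Here it can do more. A triangle contains no two disjoint spanning trees, but it carries three spanning trees at capacity two.

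Liu, Xiao and Fang show that their game has a nonempty core exactly when the fractional packing value of the graph is an integer. The core is then the set of optimal dual prices, the allocations considered by Owen~\cite{Owen} for linear production games, and membership can be tested in polynomial time. Unequal capacities are known to make such questions harder. For flow games with arbitrary capacities, core membership is coNP-complete~\cite{FZCD}.

For a nonempty core, \cite{LXF} obtains the nucleolus~\cite{Schmeidler} from the second linear program in Maschler's scheme~\cite{MPS} and solves that program by a longest path formula. Polynomial time algorithms are also known for network strength games~\cite{BB,EE} and matroid packing games~\cite{MP}, where the values again count disjoint sets. As noted in~\cite{MP}, a fractional game for spanning trees is considered in~\cite[Section~8]{BB}. Computing the nucleolus is NP-hard for minimum cost spanning tree games~\cite{FKK} and bipartite $b$-matching games~\cite{KTZ}. The lower bound closest to ours is due to Deng, Fang and Sun~\cite{DFS}, who show that the nucleolus of a flow game is easy for unit capacities and NP-hard for general ones. Such a result for flows requires unequal capacities.

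We determine how far the longest path formula extends to uniform capacities, keeping the assumption that the unit capacity game has a nonempty core. We first show that the normalized core does not depend on $q$, and that the formula solves the second program within a factor $q$. Our main result, Theorem~\ref{thm:main}, shows that this factor is best possible for every $q\ge2$ unless $\mathrm P=\mathrm{NP}$. It is NP-hard even to decide whether the nucleolus pays all edges equally. For the fractional game on $n$ vertices, each payoff lies between $1/n$ and $2n$ times the payoff given by the formula, and approximation within $n^{1-\delta}$ is NP-hard for each fixed $\delta>0$. Finally, we compute the nucleolus at capacity two for bipartite edge covers and, by a randomized algorithm, for spanning trees. Thus the hardness at capacity two arises only in passing from these two cases to connectors.

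\section{Preliminaries}

\subsection{Cooperative games}
Let $(E,v)$ be a profit game in which every singleton has value zero. An allocation is a vector $x\in\mathbb R^E_+$ with $x(E)=v(E)$, where $x(C)=\sum_{e\in C}x_e$. A coalition $C$ has excess $x(C)-v(C)$, and the core consists of the allocations with no negative excess. The nucleolus is the allocation whose excesses, sorted in nondecreasing order, are lexicographically largest~\cite{Schmeidler}. It belongs to the core whenever the core is nonempty.

Suppose that the core has more than one point. Call $C$ \emph{unfixed} if $x(C)$ is not constant on the core. The second program in Maschler's scheme is
\[
 (\mathrm{LP}_2)\qquad \max\{\mu(x):x\text{ in the core}\},
 \qquad \mu(x)=\min_{C\text{ unfixed}}\bigl(x(C)-v(C)\bigr).
\]
The nucleolus is an optimal solution~\cite{MPS}. The optimal value is positive, as one sees at a relative interior point of the core.

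To \emph{approximate} a positive number $\xi$ within a factor $\gamma$ means to find $z$ with $z\le\xi\le\gamma z$.

\subsection{The transversal game with capacity \texorpdfstring{$q$}{q}}
Let $G=(V,E)$ be a loopless multigraph with $n\ge3$ vertices and nonempty vertex classes $S$ and $T$. Edges between the classes are \emph{cross edges}. A subpartition $\W$ is a nonempty family of disjoint nonempty subsets of one class. Let $D(\W)$ be the set of edges that leave some member of $\W$.

We use the capacitated packing theorem of Keijsper and Schrijver~\cite[Theorem~2]{KS}. For $c\in\mathbb Z^E_+$, there are $j$ connectors, with repetition allowed, that use each edge $e$ at most $c_e$ times if and only if $c(D(\W))\ge j|\W|$ for every subpartition $\W$. Hence the fractional packing value of $C\subseteq E$ is
\begin{equation}\label{eq:rho}
 \rho(C)=\min_{\W}\frac{|C\cap D(\W)|}{|\W|},
\end{equation}
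and at capacity $q$ the coalition $C$ can pack exactly $\lfloor q\rho(C)\rfloor$ connectors. Scaling a game scales its core and nucleolus, so we define
\[
 v_q(C)=\frac{\lfloor q\rho(C)\rfloor}{q}\quad(q=1,2,\ldots),
 \qquad v_\infty(C)=\rho(C).
\]
The game of~\cite{LXF} is $v_1$. \emph{Throughout the paper, $k=\rho(E)$ is a positive integer.} By~\cite[Theorem~3.2]{LXF}, this says that $v_1$ is nonzero and has a nonempty core, and that core is
\begin{equation}\label{eq:core}
 \Core=\operatorname{conv}\bigl\{\chi^{D(\W)}/|\W|:\ |D(\W)|=k|\W|\bigr\}.
\end{equation}
For the game $v_q$, write $e_q(C,x)$ for the excess and $\eta^q$ for the nucleolus. Write $\mu_q$ for the objective of $(\mathrm{LP}_2)$ and $\varepsilon(q)$ for its optimal value.

If $|S|=1$, the minimal connectors are the spanning trees. Then $\rho(C)$ is the \emph{strength} of $(V,C)$. This is the minimum, over partitions of $V$ into $t\ge2$ parts, of the number of edges of $C$ between different parts divided by $t-1$.

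\subsection{Block prices for unit capacities}\label{subsec:prices}
The following facts from~\cite{LXF} are needed only for Theorem~\ref{thm:upper}. Suppose that $\Core$ has more than one point. There is an acyclic digraph with arc lengths $\ell_a\in\{\frac12,1\}$ in which every node is reachable from a ground node $0$. There is also a linear map $L$, with nonnegative coefficients, from node prices $p$ with $p_0=0$ to $\mathbb R^E$. Let $\Delta_a(p)$ be the price at the head of $a$ minus the price at its tail. Call $p$ \emph{admissible} if $\Delta_a(p)\ge0$ for every arc and $(Lp)(E)=k$. Let $h$ be the vector of longest path lengths from $0$.
\begin{enumerate}
 \item[(P1)] $\Core=\{Lp:p\text{ admissible}\}$ \cite[Theorem~4.4]{LXF}.
 \item[(P2)] For each coalition $A$ there are integers $n_a\ge0$ such that $e_1(A,Lp)=\sum_an_a\Delta_a(p)$ for every admissible $p$ \cite[Lemmas~5.2 and~5.3]{LXF}.
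 \item[(P3)] If $x\in\Core$ and $\mu_1(x)\ge\varepsilon\ge0$, then $x=Lp$ for some $p$ with $\Delta_a(p)\ge\varepsilon\ell_a$ for every arc \cite[Lemma~5.5]{LXF}.
 \item[(P4)] $\eta^1=\varepsilon(1)Lh$, and $\eta^1$ and $\varepsilon(1)$ can be computed in polynomial time \cite[Theorem~5.6]{LXF}.
\end{enumerate}

\section{The core and the unit capacity formula}

\begin{proposition}\label{prop:core}
For every $q\in\{1,2,\ldots,\infty\}$, the core of $v_q$ is $\Core$.
\end{proposition}
\begin{proof}
We have $v_1\le v_q\le\rho$, with equality at $E$. Hence the core of $v_q$ is contained in $\Core$. The converse is Owen's duality argument~\cite{Owen}. Each $x\in\Core$ pays at least one to every connector. A maximum fractional packing $\lambda$ in $C$ therefore gives $x(C)\ge\sum_B\lambda_Bx(B)\ge\rho(C)$.
\end{proof}

Thus the polynomial time algorithms of~\cite{LXF} for finding and recognizing core allocations apply at every capacity. The unfixed coalitions do not depend on $q$ either. For the rest of this section, suppose that $\Core$ has more than one point. Put $\kappa=q$ if $q$ is finite, and $\kappa=n-1$ if $q=\infty$. The next lemma uses the same decomposition as~\cite[Lemma~5.2]{LXF}.

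\begin{lemma}\label{lem:decompose}
For every coalition $C$ there is an integer $b$ with $1\le b\le\kappa$ such that $b\,e_q(C,\cdot)$ is a nonnegative integer combination of excesses of $v_1$. Moreover, $\mu_1/\kappa\le\mu_q\le\mu_1$ on $\Core$.
\end{lemma}
\begin{proof}
By~\eqref{eq:rho} and the definition of $v_q$, we can write $v_q(C)=j/b$ with $b\le\kappa$. The packing theorem gives minimal connectors $B_1,\ldots,B_j$ and $c\in\mathbb Z^E_+$ with $b\chi^C=\sum_i\chi^{B_i}+c$. Since $v_1(B_i)=1$,
\[
 b\,e_q(C,x)=\sum_{i=1}^je_1(B_i,x)+\sum_{e\in E}c_e\,e_1(\{e\},x).
\]
All terms are nonnegative on $\Core$. If $C$ is unfixed, one of the terms varies, and that term is at least $\mu_1(x)$. This proves $\mu_q\ge\mu_1/\kappa$. The other inequality follows from $v_q\ge v_1$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\Core$ has more than one point, then
\[
 \frac{\varepsilon(1)}{\kappa}\le\mu_q(\eta^1)\le\varepsilon(q)\le\varepsilon(1)
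 \qquad\text{and}\qquad
 \frac{\eta^1}{\kappa}\le\eta^q\le2\kappa\,\eta^1 .
\]
In particular, $\varepsilon(q)$ can be approximated within a factor $\kappa$ in polynomial time.
\end{theorem}
\begin{proof}
The first chain follows from Lemma~\ref{lem:decompose}. Put $\varepsilon=\varepsilon(q)$. Since $\mu_1(\eta^q)\ge\varepsilon$, property (P3) gives $\eta^q=Lp$ with $p$ admissible and $p\ge\varepsilon h$. By (P4), $\eta^q\ge\varepsilon Lh\ge\eta^1/\kappa$.

Let $p'$ be the coordinatewise minimum of $p$ and $2\kappa\varepsilon h$. Since $\Delta_a(h)\ge\frac12$,
\[
 \Delta_a(p')\ge\min\{\Delta_a(p),\kappa\varepsilon\}\qquad\text{for every arc }a.
\]
Also $\varepsilon h\le p'\le p$, so $tp'$ is admissible for some $t\ge1$. Let $C$ be unfixed. By Lemma~\ref{lem:decompose} and (P2), the function $b\,e_q(C,L\,\cdot)$ equals $\sum_an_a\Delta_a$ on admissible prices, with $b\le\kappa$ and integers $n_a\ge0$. This sum is at least $b\varepsilon$ at $p$. The displayed inequality shows that it is at least $b\varepsilon$ at $p'$ as well. Hence $\mu_q(tLp')\ge t\varepsilon$, which forces $t=1$. Now $Lp'\le Lp$ and the two vectors have the same total. Therefore $\eta^q=Lp'\le2\kappa\varepsilon Lh\le2\kappa\eta^1$.
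\end{proof}

\section{Coalitions of nonintegral value}\label{sec:construction}

Fix an integer $q\ge2$, and put
\[
 k=3q-1,\qquad m_0=3q-3,\qquad f_0=1-\frac1q,\qquad
 \alpha_0=m_0-f_0=kf_0 .
\]
Note that $\alpha_0\ge5/2$. We construct graphs with $\rho(E)=k$ in which a coalition of small nonzero excess has to encode a satisfying assignment.

\subsection{Graphs whose core is a simplex}

Let $F$ be a loopless digraph on $S$ with all indegrees at most $k$. Assume that its weak components $S_0,\ldots,S_N$ are strongly connected, that $N\ge1$, and that its underlying multigraph is a union of two forests. An \emph{extension} of $F$ is a graph $G$ obtained by forgetting the directions and adding $k-d^-_F(u)$ cross edges at each $u\in S$. We require that $T$ spans no edge and that each vertex of $T$ has degree at least $k+1$.

For $X\subseteq S$, let $E(X)$ be the set of edges with an end in $X$. If $d^+_F(X)$ arcs leave $X$, then $|E(X)|=k|X|+d^+_F(X)$. Put $E_i=E(S_i)$ and $r_i=|S_i|$. The sets $E_i$ partition $E$, and $|E_i|=kr_i$. Call a coalition $C$ \emph{$\alpha$-feasible} if
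\begin{equation}\label{eq:feasible}
 |C\cap E(X)|\ge\alpha|X|\quad(X\subseteq S),
 \qquad \deg_C(t)\ge\alpha\quad(t\in T).
\end{equation}

\begin{lemma}\label{lem:extension}
The following statements hold in every extension.
\begin{enumerate}
 \item If $\rho(C)\ge\alpha$, then $C$ is $\alpha$-feasible. The converse holds for $\alpha\ge2$.
 \item We have $\rho(E)=k$. The core consists of the vectors that pay a common price $p_i\ge0$ to the edges of each $E_i$, where $\sum_ir_ip_i=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Subpartitions into singletons show that $\rho(C)\ge\alpha$ implies~\eqref{eq:feasible}. Now let $\W$ be a subpartition with union $X$. If $X\subseteq T$, then $|C\cap D(\W)|=\sum_{t\in X}\deg_C(t)$. If $X\subseteq S$, each $W\in\W$ spans at most $2(|W|-1)$ edges, so
\[
 |C\cap D(\W)|\ge|C\cap E(X)|-2(|X|-|\W|).
\]
In both cases, \eqref{eq:feasible} and $\alpha\ge2$ give $|C\cap D(\W)|\ge\alpha|\W|$.

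Take $C=E$. A subpartition of $T$ has $|D(\W)|>k|\W|$. A subpartition of $S$ has
\[
 |D(\W)|\ge k|\W|+d^+_F(X)+(k-2)(|X|-|\W|).
\]
Thus $|D(\W)|=k|\W|$ exactly when $\W$ consists of the singletons of a union of components. Formula~\eqref{eq:core} now gives the second statement.
\end{proof}

Define the \emph{slacks} of $C$ by $s_i(C)=|C\cap E_i|-v_q(C)r_i$. They are nonnegative, and on the core
\begin{equation}\label{eq:slack}
 e_q(C,x)=\sum_{i}s_i(C)\,p_i .
\end{equation}
An unfixed coalition has a positive slack, and a coalition with exactly one positive slack is unfixed.

An $\alpha$-feasible coalition $C$ is \emph{exact} on $S_i$ if $|C\cap E_i|=\alpha r_i$. For $U\subseteq S_i$, let $c(U)$ count the edges of $C$ whose ends in $S$ all lie in $U$. If $C$ is exact on $S_i$, then~\eqref{eq:feasible} for $S_i\setminus U$ gives
\begin{equation}\label{eq:sparse}
 c(U)\le\alpha|U|\qquad(U\subseteq S_i).
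\end{equation}
Call a subset of $E_i$ \emph{balanced} if each of its edges can divide one unit among its ends in $S$ so that every vertex of $S_i$ receives $\alpha_0$. A balanced set has $\alpha_0r_i$ edges, and at least $\alpha_0|X|$ of them meet each $X\subseteq S_i$.

\subsection{Funnels and rings}

A \emph{petal} from $u$ to $w$ is a new vertex $z$ with the two arcs $uz$ and $zw$. We allow $u=w$. In an extension, a petal has $k-1$ cross edges. Throughout this subsection,
\[
 \alpha=m-f,\qquad m\in\mathbb Z,\qquad f\in\{1/q,\ldots,(q-1)/q\}.
\]
Every vertex has degree at least $m$ in an $\alpha$-feasible coalition. Our first component bounds $m$ from above in terms of $f$. The second will supply the opposite bound.

Put $J=q(qk+1)+1$. The \emph{funnel} consists of a directed cycle $y_0y_1\cdots y_Jy_0$ and, for each $i=1,\ldots,J$, of $k-1$ petals from $y_0$ to $y_i$. It is strongly connected and has $Jk+1$ vertices, a multiple of $q$. The vertices $y_1,\ldots,y_J$ have no cross edges, and $y_0$ has $k-1$. The arcs leaving $y_0$ form a forest, and so do the other arcs.

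\begin{lemma}\label{lem:funnel}
The funnel has a balanced edge set. If an $\alpha$-feasible coalition is exact on the funnel, then $m\le3qf$.
\end{lemma}
\begin{proof}
For the balanced set, keep at each petal $m_0-1$ cross edges and its outgoing arc. Give $f_0$ of this arc to its head and everything else to the petal. Each petal receives $\alpha_0$, and each $y_i$ with $i\ge1$ receives $(k-1)f_0$. Cut $y_1,\ldots,y_{J-1}$ into paths on $q$ vertices and keep their edges. The $q-1$ edges of such a path can give $f_0$ to each vertex, with the $j$th edge giving $(q-j)/q$ to its tail and $j/q$ to its head. Finally keep $y_Jy_0$, giving $f_0$ to $y_J$, and keep $m_0-1$ cross edges at $y_0$. Every vertex now receives $\alpha_0$.

Let $C$ be $\alpha$-feasible and exact on the funnel. Exactness gives $\alpha\le k$. Call a petal heavy if its degree in $C$ exceeds $m$, and light otherwise. Suppose that $a$ petals are heavy and $b$ are light. A heavy petal has at least $m$ edges of $C$ other than its outgoing arc. Inequality~\eqref{eq:sparse} for $y_0$ and the heavy petals gives $ma\le\alpha(a+1)$. Hence $a\le\alpha/f\le qk$.

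Next apply~\eqref{eq:feasible} to $y_1,\ldots,y_J$ and the light petals. An edge meeting this set is incident with a light petal, is the outgoing arc of a heavy petal, or lies on the cycle. Therefore
\[
 \alpha(J+b)\le mb+a+J+1 .
\]
Since $b\le J(k-1)$ and $(qk+1)/J<1/q\le f$, we obtain
\[
 \alpha\le(k-1)f+1+\frac{qk+1}{J}<kf+1 .
\]
Thus $m<3qf+1$, and $3qf$ is an integer.
\end{proof}

Let $H\ge2q$ be a multiple of $q$. A \emph{ring} has \emph{hubs} $w_i$ for $i\in\mathbb Z_H$. For each $i$ it has one petal from $w_i$ to $w_{i+1}$, called a \emph{link}, and $k-2$ petals from $w_i$ to itself. It is strongly connected and has $kH$ vertices, again a multiple of $q$. Its underlying graph is a cycle with pendant double edges, which is a union of two forests. Each hub $w_i$ has exactly one cross edge. We call this edge a \emph{port} of \emph{type} $i\bmod q$. A \emph{window} consists of the ports of $q$ cyclically consecutive hubs. The windows that begin with type $0$ are the \emph{periods}. They partition the ports.

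\begin{lemma}\label{lem:ring}
For each $c\in\mathbb Z_q$, a ring has a balanced edge set whose ports are exactly those of type different from $c$. If an $\alpha$-feasible coalition is exact on a ring, then it contains at most $q(m-kf)$ ports of each window.
\end{lemma}
\begin{proof}
By rotation we may take $c=0$. Keep the ports of nonzero type. At each petal keep both arcs and $m_0-2$ cross edges. A petal from a hub to itself gives $f_0$ of one arc to that hub. If $i\equiv j\pmod q$ and $0\le j<q$, the arcs of the link from $w_i$ to $w_{i+1}$ give $(q-1-j)/q$ to $w_i$ and $j/q$ to $w_{i+1}$. Each petal takes the rest of its edges and so receives $m_0-f_0=\alpha_0$. A hub of type $0$ receives $2f_0$ from its two links. Any other hub receives $(q-2)/q$ from its links and one from its port, again $2f_0$. Every hub therefore receives $(k-2)f_0+2f_0=\alpha_0$.

For the second statement, suppose that the coalition contains $g$ ports of a window. Let $U$ consist of the $q$ hubs of the window, the petals from these hubs to themselves, and the $q-1$ links between them. Then $U$ contains $\pi=q(k-1)-1$ petals, and~\eqref{eq:sparse} gives $m\pi+g\le\alpha(\pi+q)$. Hence
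\[
 g\le\alpha q-f\pi=q(m-kf)+f .
\]
The number $q(m-kf)$ is an integer, and $f<1$.
\end{proof}

\subsection{The graph of a formula}

An instance $\Phi$ of \textsc{Positive One-in-Three Sat} is a nonempty family of triples of variables. It is satisfiable if some assignment makes exactly one variable of each triple true. Deciding this is NP-complete~\cite{Schaefer}. Let $M$ be the number of triples. We build a digraph $F$ with the following components.
\begin{enumerate}
 \item The component $S_0$ is a directed cycle of length $r_0\ge3$, where $r_0\equiv-1\pmod q$. The length will be chosen in Section~\ref{subsec:finite}.
 \item There is one funnel.
 \item A variable $u$ that occurs in $d\ge1$ triples has a ring $R_u$ with $qd$ periods.
 \item There is a reference ring $R_*$ with $3qM$ periods.
\end{enumerate}

For each triple $K$ and each $c\in\mathbb Z_q$, put two \emph{test vertices} $t_{K,c}$ and $t'_{K,c}$ in $T$. Attach to $t_{K,c}$ one period of $R_u$ for each $u\in K$. Attach to $t'_{K,c}$ three periods of $R_*$. Use every period once. Then make the following \emph{interchange}. Move the three ports of type $c$ at $t_{K,c}$ to $t'_{K,c}$. In return, move to $t_{K,c}$ one port from each of the three periods of $R_*$, of types $c$, $c+1$ and $c+1$. Every test vertex has degree $3q=k+1$. All cross edges other than ports end at one further vertex $t_0\in T$. This defines an extension $G_\Phi$.

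Suppose that in each ring a coalition omits precisely the ports of certain types. Put $o_u(c)=1$ if it omits type $c$ in $R_u$, and $o_u(c)=0$ otherwise. Define $o_*$ in the same way. The interchange leaves the degree of $t_{K,c}$ in this coalition unchanged if and only if
\begin{equation}\label{eq:test}
 \sum_{u\in K}o_u(c)=o_*(c)+2\,o_*(c+1).
\end{equation}
The same holds for $t'_{K,c}$.

\begin{proposition}\label{prop:formula}
The following statements hold in $G_\Phi$.
\begin{enumerate}
 \item If $\Phi$ is satisfiable, some coalition has $s_0=1/q$ and $s_i=0$ for all $i\ge1$.
 \item If some coalition $C$ has $v_q(C)\notin\mathbb Z$ and $s_i(C)=0$ for all $i\ge1$, then $\Phi$ is satisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a satisfying assignment. We form a coalition $C$ from balanced sets in the funnel and the rings. Omit type $0$ in $R_*$ and in the rings of the true variables. Omit type $-1$ in the rings of the false variables. Both sides of~\eqref{eq:test} equal $1$ for $c=0$, equal $2$ for $c=-1$, and vanish otherwise. Hence every test vertex has degree $3q-3=m_0$ in $C$. The petals of the funnel already give $t_0$ degree at least $k$.

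Cut the cycle $S_0$ into $(r_0+1)/q$ paths, one on $q-1$ vertices and the others on $q$ vertices. Add their edges to $C$, together with enough cross edges to give each vertex of $S_0$ degree $m_0$. This is possible because $2\le m_0\le k-1$. A set $X\subseteq S_0$ spans at most $f_0|X|$ path edges, so $|C\cap E(X)|\ge(m_0-f_0)|X|=\alpha_0|X|$. Moreover,
\[
 |C\cap E_0|=m_0r_0-\Bigl(r_0-\frac{r_0+1}{q}\Bigr)=\alpha_0r_0+\frac1q .
\]
Thus $C$ is $\alpha_0$-feasible and exact on $S_1,\ldots,S_N$. Lemma~\ref{lem:extension} gives $v_q(C)=\rho(C)=\alpha_0$, and the first statement follows.

For the second statement, write $v_q(C)=\alpha=m-f$ with $m\in\mathbb Z$ and $0<f<1$. The coalition $C$ is $\alpha$-feasible and exact on the funnel and on every ring. Each test vertex meets at least $m$ ports of $C$. By Lemma~\ref{lem:ring}, each period contains at most $q(m-kf)$ ports of $C$. There are three times as many periods as test vertices, so
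\begin{equation}\label{eq:count}
 m\le3q(m-kf).
\end{equation}
Since $k=3q-1$, this is equivalent to $m\ge3qf$. Lemma~\ref{lem:funnel} now gives $m=3qf$, and hence equality in~\eqref{eq:count}. Every test vertex therefore has degree exactly $m$ in $C$, and every period contains exactly $q(m-kf)=qf$ ports of $C$.

In each ring, a window thus contains $qf$ ports of $C$ on average. No window contains more, so every window contains exactly $qf$. Comparing consecutive windows shows that the ports at $w_i$ and $w_{i+q}$ are either both in $C$ or both outside $C$. The functions $o_u$ and $o_*$ are therefore defined. Each test vertex meets $3qf=m$ ports of $C$ both before and after the interchange, so~\eqref{eq:test} holds.

Since $0<qf<q$, there is a type $c$ with $o_*(c)=1$ and $o_*(c+1)=0$. Make $u$ true when $o_u(c)=1$. By~\eqref{eq:test}, each triple has exactly one true variable.
\end{proof}

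\section{The nucleolus}

\subsection{Finite capacities}\label{subsec:finite}

\begin{theorem}\label{thm:main}
Fix an integer $q\ge2$ and a number $\gamma$ with $1\le\gamma<q$. Given an edge $e$ of a graph for which $\rho(E)=3q-1$ and $\Core$ is a simplex, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
 \item Both $\eta^q$ and $\eta^1$ pay $1/|S|$ to every edge, and $\varepsilon(q)=\varepsilon(1)=1/|S|$.
 \item We have $\eta^q_e=\varepsilon(q)<1/(\gamma|S|)$.
\end{enumerate}
In particular, it is NP-hard to approximate $\varepsilon(q)$, or a given coordinate of $\eta^q$, within a factor $\gamma$.
\end{theorem}
\begin{proof}
Take $G_\Phi$, put $R=r_1+\cdots+r_N$, and let $e$ be an edge of the funnel. Choose the smallest $r_0\ge3$ with $r_0\equiv-1\pmod q$ and $R+qr_0>\gamma(R+r_0)$. Then $r_0=O(R)$, so the graph has polynomial size.

For $i\ge1$ the slack $s_i(C)$ is an integer, because $q$ divides $r_i$. The slack $s_0(C)$ is a multiple of $1/q$. A singleton in $E_i$ is unfixed and has excess $p_i$. Hence $\mu_q(x)\le\min_ip_i$.

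Suppose that $\Phi$ is unsatisfiable, and let $C$ be unfixed. If $s_i(C)=0$ for all $i\ge1$, then $v_q(C)$ is an integer by Proposition~\ref{prop:formula}, and so $s_0(C)$ is a positive integer. In every case some slack of $C$ is at least one. By~\eqref{eq:slack},
\[
 \mu_q(x)=\min\{p_0,p_1,\ldots,p_N\}.
\]
The same formula holds for $\mu_1$, since all slacks in $v_1$ are integers. Subject to $\sum_ir_ip_i=1$, the unique maximizer has $p_i=1/|S|$ for every $i$. This is the first case.

If $\Phi$ is satisfiable, Proposition~\ref{prop:formula} gives an unfixed coalition of excess $p_0/q$. Therefore
\[
 \mu_q(x)=\min\{p_0/q,p_1,\ldots,p_N\}.
\]
The unique maximizer has $p_0/q=p_1=\cdots=p_N=1/(R+qr_0)$. Since $|S|=R+r_0$, this is the second case.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:main}, the best constant factor for approximating $\varepsilon(q)$ in polynomial time is exactly $q$, unless $\mathrm P=\mathrm{NP}$. In all the graphs $G_\Phi$, the second program still has a unique optimal allocation. The difficulty lies in deciding whether a single constraint is present.

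\subsection{Fractional packings}

A simple graph on $\nu\ge4$ vertices is a \emph{rigidity circuit} if it has $2\nu-2$ edges and each proper vertex subset $U$ with $|U|\ge2$ spans at most $2|U|-3$ edges. Wheels are rigidity circuits. So is the \emph{$2$-sum} of two rigidity circuits, obtained by identifying an edge of one with an edge of the other and deleting that edge~\cite{BJ}.

In a rigidity circuit, a partition into $t\ge2$ parts has at least $2(t-1)$ edges between its parts, with equality only for the partition into singletons. The strength is therefore $2$. After any one edge is deleted, it is $2-1/(\nu-1)$.

\begin{lemma}\label{lem:hamilton}
Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm decides whether a rigidity circuit has a Hamiltonian cycle through a given edge.
\end{lemma}
\begin{proof}
Hamiltonicity is NP-complete for $3$-connected cubic graphs~\cite{GJT}. Given such a graph $A$, replace each vertex by a triangle. The resulting graph $A'$ is again $3$-connected and cubic. Let $\Lambda$ be its line graph, which is simple and $4$-regular, and let $\ell=|V(\Lambda)|$. By~\cite{HN}, $\Lambda$ is Hamiltonian if and only if some closed trail of $A'$ contains an end of every edge. Such a trail is a cycle that passes once through each of the new triangles. It exists exactly when $A$ is Hamiltonian.

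Let $U$ be a set of edges of $A'$ with $2\le|U|\le\ell-2$. Let $Z$ consist of the vertices of $A'$ that meet both $U$ and its complement. Exactly $2|Z|$ edges of $\Lambda$ leave $U$. If $|Z|\le2$, then $A'-Z$ is connected, so all edges with an end outside $Z$ lie on the same side. The other side then has at most one edge, a contradiction. Hence $|Z|\ge3$, and $U$ spans at most $(4|U|-6)/2=2|U|-3$ edges of $\Lambda$.

Deleting two disjoint edges from $\Lambda$ leaves $2\ell-2$ edges and minimum degree three. Sets of $\ell-1$ vertices then satisfy the same bound, so the result is a rigidity circuit. The edges outside a Hamiltonian cycle of $\Lambda$ form a $2$-factor, which contains two disjoint edges. To decide whether $\Lambda$ is Hamiltonian, it therefore suffices to try all choices of the two deleted edges and the prescribed edge.
\end{proof}

\begin{theorem}\label{thm:fractional}
Fix $0<\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates a given coordinate of $\eta^\infty$ within a factor $n^{1-\delta}$. This holds even for simple graphs with $|S|=1$ and $\rho(E)=2$ whose core is a segment.
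\end{theorem}
\begin{proof}
Let $\Gamma$ be a rigidity circuit on $\ell$ vertices with an edge $g$, and let $r>\ell$. Form the $2$-sum of $\Gamma$ and a wheel along $g$ and a rim edge, choosing the wheel so that the result $\Gamma_1$ has $r+1$ vertices. Let $\Gamma_0$ be a wheel on $r$ vertices. Obtain $G$ by identifying a vertex of $\Gamma_0$ with a vertex of $\Gamma_1$, and let $S$ consist of this vertex. Then $n=2r$. Write $E_i$ for the edge set of $\Gamma_i$, and put $r_0=r-1$ and $r_1=r$.

The spanning trees of $G$ are the unions of spanning trees of $\Gamma_0$ and $\Gamma_1$. Hence $\rho(C)$ is the smaller of the strengths of $C\cap E_0$ in $\Gamma_0$ and $C\cap E_1$ in $\Gamma_1$. In particular $k=2$. If a partition of $V$ has $t$ parts and induces $t_i$ parts on $\Gamma_i$, then $t-1\le(t_0-1)+(t_1-1)$. A partition attaining the strength of $G$ thus induces on each $\Gamma_i$ either one part or only singletons. By~\eqref{eq:core}, the core is the segment of prices $p_0,p_1\ge0$ on $E_0,E_1$ with $r_0p_0+r_1p_1=1$. Formula~\eqref{eq:slack} holds with $s_i(C)=|C\cap E_i|-\rho(C)r_i$. The denominator of $\rho(C)$ is at most $r$, so each positive slack is at least $1/r$.

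Suppose that $\Gamma$ has a Hamiltonian cycle through $g$. Then $\Gamma_1$ is Hamiltonian. The union of Hamiltonian cycles of $\Gamma_0$ and $\Gamma_1$ has value $1+1/r$ and slacks $(s_0,s_1)=(1/r,0)$. Equal prices show that $\varepsilon(\infty)\ge1/(r(2r-1))$. At the nucleolus we therefore have
\begin{equation}\label{eq:yes}
 p_0\ge r\,\varepsilon(\infty)>\frac1{2r}.
\end{equation}

Suppose that $\Gamma$ has no such cycle. We claim that $s_1(C)=0<s_0(C)$ implies $s_0(C)\ge1/\ell$. Put $\alpha=\rho(C)$. Since $\alpha r=|C\cap E_1|$ is an integer, $s_0(C)\equiv\alpha\pmod1$. This proves the claim if $\alpha$ is an integer. Otherwise $1<\alpha<2$. Every vertex of $\Gamma$ other than the ends of $g$ then meets at least two edges of $C$ in $\Gamma-g$. If the edges of $C$ in $\Gamma-g$ formed a forest, they would form a Hamiltonian path between the ends of $g$. Hence they contain a cycle, of some length $\lambda\le\ell$. Partition the vertices of $\Gamma_1$ into the vertex set of this cycle and singletons. This gives $\alpha r-\lambda\ge\alpha(r+1-\lambda)$, so $\alpha\ge\lambda/(\lambda-1)$. Thus $s_0(C)\ge\alpha-1>1/\ell$, as claimed.

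The prices $p_1=1/(r+\ell)$ and $p_0=\ell/((r-1)(r+\ell))$ now show that $\varepsilon(\infty)\ge1/(r(r+\ell))$. Deleting one edge from each $E_i$ leaves a coalition of value $2-1/(r-1)$ with slacks $(0,1/(r-1))$. At the nucleolus we therefore have $p_1\ge(r-1)/(r(r+\ell))$, and
\begin{equation}\label{eq:no}
 p_0=\frac{1-rp_1}{r-1}\le\frac{\ell+1}{(r-1)(r+\ell)}\le\frac{\ell+1}{r^2}.
\end{equation}
The bounds~\eqref{eq:yes} and~\eqref{eq:no} differ by the factor $n/(4(\ell+1))$. For a suitable $r$ polynomial in $\ell$, this factor is at least $n^{1-\delta}$. Lemma~\ref{lem:hamilton} completes the proof.
\end{proof}

\subsection{Edge covers and spanning trees at capacity two}

If all edges are cross edges, then~\eqref{eq:rho} shows that $\rho(C)$ is the minimum degree of $(V,C)$. Hence $v_q=v_1$, and the formula of~\cite{LXF} gives $\eta^q$ for every $q$.

Now let $|S|=1$, and fix $k$ disjoint spanning trees. We use the description of the core in~\cite[Theorem~2 and Corollary~1]{MP}. Form a digraph on $E$ with an arc from $e$ to $e'$ whenever replacing $e$ by $e'$ in one of these trees gives a spanning tree. Its \emph{blocks} are the strong components from which no edge outside the $k$ trees is reachable. They are ordered by reachability. The core consists of the allocations that vanish outside the blocks, have a common price $p_Q$ on each block $Q$, and are nondecreasing along the order.

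Adjoin a least element $0$ of price zero. For each cover $a=PQ$ of the extended order, put $\Delta_a(p)=p_Q-p_P$. Let $B$ be one of the fixed trees and put $r_Q=|B\cap Q|$, so that $\sum_Qr_Qp_Q=1$ on the core. For a coalition $C$ and an integer $j$ with $0\le j\le2\rho(C)$, define the linear form
\[
 \varphi_{C,j}(p)=\sum_Q\bigl(2|C\cap Q|-jr_Q\bigr)p_Q .
\]
It equals $2x(C)-j$ on the core. Call a cover $a$ \emph{weak} if $\Delta_a$ is one of these forms. Give $a$ length $\lambda_a=2$ if it is weak and $\lambda_a=1$ otherwise.

\begin{lemma}\label{lem:weak}
Suppose that $|S|=1$ and that there are at least two blocks. Each $\varphi_{C,j}$ is a nonnegative integer combination of the forms $\Delta_a$. The ends of a weak cover, apart from $0$, are exactly the blocks with $r_Q$ odd. The block prices of $\eta^2$ are proportional to the lengths of longest paths from $0$ under $\lambda$.
\end{lemma}
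\begin{proof}
By Proposition~\ref{prop:core} and scaling, $\varphi_{C,j}$ is nonnegative whenever all $\Delta_a$ are. Its coefficients are integers. Farkas' lemma and the integrality of transshipments~\cite[Corollary~11.2f]{Sch} give $\varphi_{C,j}=\sum_an_a\Delta_a$ with integers $n_a\ge0$. Comparing the coefficients of $\Delta_a=\varphi_{C,j}$ modulo two shows that $j$ is odd and proves the second statement.

The core has full dimension in the hyperplane $\sum_Q|Q|p_Q=k$. Each $\Delta_a$ has just one positive coefficient, so it varies on the core. If $a=0Q$, then $\Delta_a$ is the excess of a singleton. Any other cover is induced by an arc of the exchange digraph, and $\Delta_a$ is the excess of the resulting spanning tree. If $\Delta_a=\varphi_{C,j}$, then $C$ is unfixed and $e_2(C,x)\le\Delta_a(p)/2$. Hence $\mu_2(x)\le\min_a\Delta_a(p)/\lambda_a$.

Conversely, let $C$ be unfixed and $j=2v_2(C)$. Then $2e_2(C,x)=\sum_an_a\Delta_a(p)$. Either $\sum_an_a\ge2$, or the sum consists of one weak cover. Thus $\mu_2(x)=\min_a\Delta_a(p)/\lambda_a$.

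We finish as in~\cite[Theorem~5.6]{LXF}. If $h'$ is the vector of longest path lengths, then $\mu_2(x)\ge\varepsilon$ implies $p\ge\varepsilon h'$, and $p=\varepsilon h'$ satisfies all the inequalities $\Delta_a(p)\ge\varepsilon\lambda_a$. Since the total payoff is fixed, the unique maximizer is proportional to $h'$.
\end{proof}

\begin{theorem}\label{thm:trees}
If $|S|=1$ and $\rho(E)$ is a positive integer, then $\eta^2$ can be computed in randomized polynomial time with bounded error probability.
\end{theorem}
\begin{proof}
With one block, the core is a single point. Otherwise the parity condition in Lemma~\ref{lem:weak} leaves at most one candidate $a$ for a weak cover, and it suffices to test this candidate. Take a linear extension in which the ends of $a$ are consecutive. Let $w_Q$ be the position of $Q$, starting with $w_0=0$. Then $\Delta_a(w)=1$, and $\Delta_b(w)\ge1$ for every cover $b$. For odd $j$ the form $\varphi_{C,j}$ is nonzero, so $\varphi_{C,j}(w)\ge1$. By Lemma~\ref{lem:weak}, equality holds exactly when $\varphi_{C,j}=\Delta_a$. Give each edge the weight of its block, or zero if it lies in no block. It remains to minimize $w(C)$ subject to $\rho(C)\ge j/2$, for each odd $j<2k$.

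Replace each edge $e$ by two copies $e'$ and $e''$. Let $\mathcal M$ be the union of $j$ copies of the graphic matroid of this doubled graph. Then $\rho(C)\ge j/2$ if and only if the copies of the edges of $C$ contain a base of $\mathcal M$. By symmetry, a base using only one copy of $e$ may be assumed to use $e'$. Enumerate the number $s$ of edges used exactly once. Add an element $\bar e$ parallel to each $e'$, and take the direct sum with a uniform matroid of rank $s$ on new elements $e^*$. Give weight $w_e$ to each of the pairs $\{e',e''\}$ and $\{\bar e,e^*\}$. No base contains both pairs. The required minimum is therefore the least weight, over all $s$, of a base that is a union of pairs.

For a matroid represented over a finite field, such a base can be found in polynomial time~\cite{IK}. Use a Vandermonde matrix for the uniform matroid. For $\mathcal M$, stack $j$ signed incidence matrices of the doubled graph, multiplying each column of each matrix by an independent random element of a large prime field. Independent columns are always independent in $\mathcal M$. By the Schwartz--Zippel lemma, a fixed optimal base gives independent columns with high probability. A field of polynomial size makes the total error probability less than $1/3$.
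\end{proof}

\begin{example}[A wheel and a double edge]
Take a wheel with four rim vertices, join its centre to a new vertex by two parallel edges, and let $S$ consist of the centre. Then $k=2$. A core allocation pays $p$ to each edge of the wheel and $p'$ to each parallel edge, where $p,p'\ge0$ and $4p+p'=1$. For unit capacities the nucleolus has $p=p'=1/5$.

Choose two triangles of the wheel that share only the centre, and add both parallel edges. This coalition carries three spanning trees at capacity two. Its excess in $v_2$ is
\[
 6p+2p'-\tfrac32(4p+p')=\tfrac12p' .
\]
The cover from $0$ to the double edge is therefore weak. By Lemma~\ref{lem:weak}, the nucleolus at capacity two has $p=1/6$ and $p'=1/3$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{BB} M.~Ba\"iou and F.~Barahona. Network strength games: the core and the nucleolus. \emph{Mathematical Programming} 180 (2020), 117--136.
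\bibitem{BJ} A.~R. Berg and T.~Jord\'an. A proof of Connelly's conjecture on 3-connected circuits of the rigidity matroid. \emph{Journal of Combinatorial Theory, Series B} 88 (2003), 77--97.
\bibitem{DFS} X.~Deng, Q.~Fang, and X.~Sun. Finding nucleolus of flow game. \emph{Journal of Combinatorial Optimization} 18 (2009), 64--86.
\bibitem{EE} D.~Ebert and A.~Ellerbrock. Nucleolus computation by non-zero-constrained optimization. arXiv:2605.29571 (2026).
\bibitem{FKK} U.~Faigle, W.~Kern, and J.~Kuipers. Computing the nucleolus of min-cost spanning tree games is NP-hard. \emph{International Journal of Game Theory} 27 (1998), 443--450.
\bibitem{FZCD} Q.~Fang, S.~Zhu, M.~Cai, and X.~Deng. On computational complexity of membership test in flow games and linear production games. \emph{International Journal of Game Theory} 31 (2002), 39--45.
\bibitem{GJT} M.~R. Garey, D.~S. Johnson, and R.~E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. \emph{SIAM Journal on Computing} 5 (1976), 704--714.
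\bibitem{HN} F.~Harary and C.~St.~J.~A. Nash-Williams. On Eulerian and Hamiltonian graphs and line graphs. \emph{Canadian Mathematical Bulletin} 8 (1965), 701--709.
\bibitem{IK} S.~Iwata and Y.~Kobayashi. A weighted linear matroid parity algorithm. In \emph{Proceedings of the 49th ACM Symposium on Theory of Computing}, 2017, 264--276.
\bibitem{KS} J.~Keijsper and A.~Schrijver. On packing connectors. \emph{Journal of Combinatorial Theory, Series B} 73 (1998), 184--188.
\bibitem{KTZ} J.~K\"onemann, J.~Toth, and F.~Zhou. On the complexity of nucleolus computation for bipartite $b$-matching games. \emph{Theoretical Computer Science} 998 (2024), 114476.
\bibitem{MP} P.~Liu, H.~Xiao, X.~Chen, and Q.~Fang. Matroid packing games: the core and the nucleolus. arXiv:2609.37278 (2026).
\bibitem{LXF} P.~Liu, H.~Xiao, and Q.~Fang. The core and the nucleolus of $S$-$T$ transversal games. arXiv:2611.41118 (2026).
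\bibitem{MPS} M.~Maschler, B.~Peleg, and L.~S. Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research} 4 (1979), 303--338.
\bibitem{Owen} G.~Owen. On the core of linear production games. \emph{Mathematical Programming} 9 (1975), 358--370.
\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, 1978, 216--226.
\bibitem{Schmeidler} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 17 (1969), 1163--1170.
\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, Berlin, 2003.
\end{thebibliography}

\end{document}
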